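# GENERALIZED QUASIVARIATIONAL INEQUALITY PROBLEMS WITH SEPARATELY SEMICONTINUOUS CONVEX DATA: THE EXACT CLASS OF DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closed convex sets $D$ in a Banach space on which Ky Fan's inequality remains true under a moving constraint. The bifunction is real valued, nonnegative on the diagonal, weakly upper semicontinuous in the first variable, and lower semicontinuous and convex in the second. The constraint has nonempty closed convex values in a weakly compact set, is weak-to-norm lower semicontinuous, and has a weakly closed set of fixed points. All such problems are solvable if and only if $D$ is polyhedral at each of its non-extreme points. So existence holds on a Hilbert ball, but can fail on a circular cylinder and on an order interval of $L^2$. We also settle the case of continuous constraints on compact convex sets in locally convex spaces. There, for lower semicontinuous quasiconvex data, existence is guaranteed only in dimension at most one, which corrects a theorem of Hung. Applications to Pareto problems are given.

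**Key words:** Ky Fan inequality, quasi-equilibrium problems, quasivariational inclusion problems, lower semicontinuous constraints, locally polyhedral sets.

**AMS Mathematics classification:** 49J40, 49J53, 47H10, 52A07, 90C48.

## 1 Introduction

Unless something else is said, $X$ is a real Banach space and $D\subseteq X$ is nonempty, closed and convex. Locally convex spaces are real and Hausdorff. Let $Y$ be a real topological vector space and $C\ne\{0\}$ a pointed cone in $Y$. We suppose that the set $C'^+$ of continuous linear functionals which are positive on $C\setminus\{0\}$ is nonempty.

Take a set $K$, mappings $P_1,P_2:D\to2^D$ and $Q:D\times D\to2^K$, and a mapping $F:K\times D\times D\to2^Y$ with nonempty compact values. For $\xi\in C'^+$, Hung [8] studied the following problem.

$(A_\xi)$ Find $\bar x\in P_1(\bar x)$ such that
$$\sigma(y,\bar x,\bar x)\le\sigma(y,t,\bar x)\quad\text{for all }t\in P_2(\bar x),\ y\in Q(t,\bar x),$$
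where $\sigma(y,t,x)=\max_{z\in F(y,t,x)}\langle\xi,z\rangle$.

Problem $(B_\xi)$ has the minimum in place of the maximum. The scalar model of both is the quasi-equilibrium problem for $P:D\to2^D$ and $f:D\times D\to\mathbb R$.

(QEP) Find $\bar x\in P(\bar x)$ such that $f(\bar x,t)\ge0$ for all $t\in P(\bar x)$.

For a constant constraint, Ky Fan's inequality [6] needs upper semicontinuity of $f(x,t)$ in $x$ only. The standard theorems for moving constraints ask for more. They use joint semicontinuity or a condition coupling $f$ with $P$ [3, 9, 15], or else they require $P$ to have open lower sections [16], which excludes even a translated segment.

Results under separate semicontinuity are known in finite dimension. Cubiotti [4] treated variational inequalities with test points in the whole affine hull of $D$. Castellani, Giuli and Pappalardo [2], whose work is the closest to ours, treated polytopes, and bifunctions defined beyond $D$. Theorem 3.4 of [8] asserts that separate semicontinuity and a lower semicontinuous constraint with closed fixed point set suffice on every compact convex set. That assertion is false, and our aim is to find exactly where a theorem of this kind holds.

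Call $P$ *admissible* if

- its values are nonempty, closed and convex, and lie in one weakly compact subset of $D$;
- it is lower semicontinuous from the weak topology to the norm topology;
- its set of fixed points is weakly closed.

On a weakly compact $D$ this includes the Mosco continuous constraints. It also includes the *moving segments*
$$P(x)=z(\lambda(x))+[-1,1]v\subseteq D,$$
where $v\in X$, $\lambda\in X^*$, and $z:\mathbb R\to X$ is continuous with compact range.

The set $D$ is *polyhedral at* $a$ if, near $a$, it is the intersection of a closed affine subspace with finitely many closed half-spaces.

**Theorem 1.1.** *For a nonempty closed convex subset $D$ of a Banach space, the following are equivalent.*

(a) *$D$ is polyhedral at each of its non-extreme points.*

(b) *(QEP) has a solution whenever $P$ is admissible and, for all $x,t\in D$: $f(x,x)\ge0$; $f(\cdot,t)$ is weakly upper semicontinuous; and $f(x,\cdot)$ is lower semicontinuous and convex, or upper semicontinuous and quasiconvex.*

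(c) *(QEP) has a solution whenever $P$ is a moving segment and $f(x,t)=\varphi(t)-\varphi(x)$ with $\varphi:D\to\mathbb R$ lower semicontinuous and convex.*

Condition (a) holds for polyhedra, balls of strictly convex spaces, the ball of $c_0$, and all closed convex sets in the plane. It fails for the product of a disc and an interval.

Section 3 proves sufficiency, for the general problems $(A_\xi)$ and $(B_\xi)$. The passage from separate to joint openness used there extends a finite-dimensional argument found in [1, 2]. Section 4 proves necessity. Its geometric part also yields a Banach space version of the Gale–Klee–Rockafellar theorem [7]; see [5] for a pointwise converse in finite dimension. Section 5 deals with affine and quasiconvex data, and Section 6 with Pareto problems.

## 2 Preliminaries

For $a\in D$ put $T(a)=\mathbb R_+(D-a)$. No closure is taken. For a convex cone $T$ put $l(T)=T\cap(-T)$. From $D-b=(D-a)+(a-b)$ one obtains, for $a,b\in D$,
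$$T(u)=T(a)+\mathbb R(b-a)\quad\text{for }u\text{ in the open segment }(a,b),\tag{2.1}$$
$$T(b)\subseteq T(a)\iff a-b\in T(a).\tag{2.2}$$
The cone of feasible directions of a convex cone $T$ at $d\in T$ is $T+\mathbb Rd$.

The gauge of a convex set $E\ni0$ is $p(d)=\inf\{\rho>0:d\in\rho E\}$. It is sublinear, and finite exactly on $\mathbb R_+E$. If $E$ is closed, then $p$ is lower semicontinuous and $E=\{p\le1\}$.

**Definition 2.1.** A cone is *polyhedral* if it has the form $T=L+\mathbb R_+e_1+\dots+\mathbb R_+e_m$, where $L$ is a closed linear subspace and $m\ge0$. A point $a\in D$ is *polyhedral* if $T(a)$ is polyhedral.

**Lemma 2.2.** *Let $T$ be a polyhedral cone, written as above, and let $M=T-T$.*

(i) *$M$ and $T$ are closed, $T$ has interior points in $M$, and $l(T)$ has finite codimension in $M$.*

(ii) *If $p:T\to[0,\infty)$ is sublinear and $p|_L$ is lower semicontinuous, then $p\le c\|\cdot\|$ on $T$ for some $c>0$.*

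**Proof.** The space $M/L$ has finite dimension, and $T$ is the preimage of a finitely generated cone spanning it. This gives (i).

By Carathéodory's theorem, the class of any $d\in T$ is a nonnegative combination of linearly independent classes of the $e_i$. Hence $d=d_0+\sum a_ie_i$ with $d_0\in L$, $a_i\ge0$ and $\|d_0\|+\sum a_i\le c_1\|d\|$, where $c_1$ does not depend on $d$. By Baire's theorem, $p$ is bounded on the unit ball of $L$. Sublinearity now gives (ii). □

**Lemma 2.3.** *Let $a$ be a polyhedral point of $D$. Then $D$ coincides with $a+T(a)$ near $a$, and every lower semicontinuous convex $\varphi:D\to\mathbb R$ is continuous at $a$.*

**Proof.** For the first claim apply Lemma 2.2(ii) to the gauge of $D-a$. For $\varepsilon>0$, the closed convex set $\{\varphi\le\varphi(a)+\varepsilon\}$ has the same feasible directions at $a$ as $D$. So it also coincides with $a+T(a)$ near $a$. □

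By this lemma and the Minkowski–Weyl theorem, Definition 2.1 agrees with the description in the Introduction.

**Lemma 2.4.** *Let $T$ be a closed convex cone with $\dim (T-T)/l(T)<\infty$. If $T+\mathbb Rd$ is polyhedral for every $d\in T\setminus l(T)$, then $T$ is polyhedral.*

**Proof.** Passing to the quotient, we may assume that $T\ne\{0\}$ is a closed pointed cone of finite dimension. Let $B$ be a compact base cut out by a hyperplane. By Lemma 2.3, near each $b\in B$ the set $B$ coincides with a cone with vertex $b$. So some neighborhood of $b$ contains no extreme point of $B$ other than possibly $b$. By compactness, $B$ is a polytope. □

**Definition 2.5.** A set $G\subseteq D$ is *regular* if

1. for $t\in G$ and $u\in D$, we have $t+\delta(u-t)\in G$ for all small $\delta>0$;
2. $G$ is a norm neighborhood in $D$ of each polyhedral point of $D$ that it contains.

Open subsets of $D$ are regular. By Lemma 2.3, so are the strict sublevel sets of finite lower semicontinuous convex functions. Unions of regular sets are regular.

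Besides the Schauder–Tychonoff theorem, we use the following results.

**Theorem 2.6** (Michael [12]). *A lower semicontinuous mapping from a compact Hausdorff space into the nonempty closed convex subsets of a Banach space has a continuous selection through any prescribed point of its graph.*

**Theorem 2.7** (Josefson [10], Nissenzweig [14]). *The dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors.*

## 3 Existence of solutions for generalized quasivariational inequality problems

In this section $D_0\subseteq D$ is a nonempty weakly compact convex set, endowed with the weak topology, and $W=\{x\in D_0:x\in P_1(x)\}$.

**Proposition 3.1.** *Let $N:W\to2^D$, and assume that*

(i) *$W$ is closed;*

(ii) *on $D_0$, the mapping $P_2$ is lower semicontinuous into the norm topology, and $\emptyset\ne\overline{\mathrm{co}}\,P_2(x)\subseteq P_1(x)\cap D_0$;*

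(iii) *$\{x\in W:t\in N(x)\}$ is open in $W$ for every $t\in D$;*

(iv) *$x\notin\mathrm{co}\,N(x)$ for every $x\in W$;*

(v) *$N(x)$ is regular for every $x\in W$;*

(vi) *for every $x\in W$, either $P_2(x)=\{x\}$ or $\mathrm{co}\,P_2(x)$ contains a polyhedral point of $D$.*

*Then $N(\bar x)\cap P_2(\bar x)=\emptyset$ for some $\bar x\in W$.*

**Proof.** Suppose not. Fix $a\in W$ and $t\in N(a)\cap P_2(a)$. By (iv), $t\ne a$, so (vi) gives a polyhedral point $u\in\mathrm{co}\,P_2(a)$. For small $\delta>0$ the point $t_0=t+\delta(u-t)$ lies in $N(a)\cap\mathrm{co}\,P_2(a)$. It is polyhedral by (2.1). Write $T(t_0)=L+\sum\mathbb R_+e_i$.

Choose a compact neighborhood $U$ of $a$ in $W$ such that $t_0\in N(x)$ for all $x\in U$. For $x\in U$, let $p_x$ be the gauge of $\mathrm{co}\,N(x)-t_0$. By (v) and Lemma 2.3, $p_x$ is finite on $T(t_0)$ and continuous on $L$.

Fix $d\in T(t_0)$. The sets $\{x\in U:t_0+\delta d\in N(x)\}$, $\delta>0$, form an open cover of $U$. Taking a finite subcover shows that $\sup_{x\in U}p_x(d)<\infty$. Thus Lemma 2.2(ii) applies to $\sup_{x\in U}p_x$, and there is $\varepsilon>0$ such that
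$$x\in U,\quad t'\in D,\quad\|t'-t_0\|<\varepsilon\quad\Longrightarrow\quad t'\in\mathrm{co}\,N(x).$$

The mapping $\overline{\mathrm{co}}\,P_2$ is lower semicontinuous on $D_0$. By Theorem 2.6 it has a weak-to-norm continuous selection $h_a$ with $h_a(a)=t_0$. Hence $a$ has an open neighborhood $U_a$ in $D_0$ such that
$$h_a(x)\in\mathrm{co}\,N(x)\quad\text{for all }x\in U_a\cap W.\tag{3.1}$$
For $a\in D_0\setminus W$, (3.1) holds with $U_a=D_0\setminus W$ and any continuous selection $h_a$.

Let $\{\chi_a\}$ be a finite partition of unity subordinate to this cover, and put $h=\sum\chi_ah_a$. Then $h:D_0\to D_0$ is a continuous selection of $\overline{\mathrm{co}}\,P_2$, so it has a fixed point $x^*$. By (ii), $x^*\in W$. By (3.1), $x^*\in\mathrm{co}\,N(x^*)$, contrary to (iv). □

For either of the problems $(A_\xi)$, $(B_\xi)$ put
$$\Omega(x)=\{t\in D:\sigma(y,t,x)<\sigma(y,x,x)\text{ for some }y\in Q(t,x)\}.$$

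**Theorem 3.2.** *If conditions* (i)–(vi) *hold with $N=\Omega$, then the corresponding problem $(A_\xi)$ or $(B_\xi)$ has a solution.*

**Proof.** A point $\bar x\in P_1(\bar x)$ is a solution exactly when $\Omega(\bar x)\cap P_2(\bar x)=\emptyset$. □

Conditions (iii) and (iv) correspond to those in [8]. Condition (v) holds, for instance, if $Q(t,x)$ does not depend on $t$ and each $\sigma(y,\cdot,x)$ is lower semicontinuous and convex. On an arbitrary $D$, condition (vi) holds if each $P_2(x)$ meets the interior of $D$.

**Proof of (a)⇒(b)⇒(c) in Theorem 1.1.** Assume (a), and let $P,f$ be as in (b). The set $D_0=\overline{\mathrm{co}}\,P(D)$ is weakly compact by Krein's theorem. Take $P_1=P_2=P$ and $N(x)=\{t:f(x,t)<0\}$. Then (i)–(v) hold. If $x\in P(x)\ne\{x\}$, then $P(x)$ contains a non-extreme point of $D$, so (vi) holds too. Proposition 3.1 gives (b).

Statement (c) is a special case of (b), because $\varphi$ is weakly lower semicontinuous. □

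**Example 3.3.** Let $D$ be the unit ball of a Hilbert space of dimension at least two, and let $\|e\|=1$. Put
$$\varphi(x)=\frac{\|x-e\|^2}{1-\langle x,e\rangle},\qquad\varphi(e)=0.$$
This function is lower semicontinuous and convex. It equals $2$ at every point of the sphere except $e$. Thus $f(x,t)=\varphi(t)-\varphi(x)$ is not jointly upper semicontinuous. Nevertheless (QEP) is solvable for every admissible $P$.

## 4 Necessity of the condition on the domain

**Definition 4.1.** Let $D$ be a closed convex subset of a locally convex space $X$. We call $a\in D$ a *jump point* if there are

- a lower semicontinuous sublinear $p:X\to[0,\infty]$ which is finite on $T(a)$, and
- a continuous path $w:[0,1]\to D-a$ with $w(0)=0$ and $\inf_{s>0}p(w(s))>0$.

All our counterexamples use one construction. Suppose that $0$ is a non-extreme point of $D$. Choose $v\ne0$ with $\pm4v\in D$ and $\lambda\in X^*$ with $\lambda(v)=1$. Put $\pi(x)=x-\lambda(x)v$.

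Let $w:[0,1]\to D$ be a path with $w(0)=0$. Replacing $w(s)$ by $w(\varepsilon s)$, we arrange that $|\lambda(w(s))|\le2$. Extend $w$ to $\mathbb R$ by constants, and set
$$z(s)=\tfrac12\pi(w(s)),\qquad P(x)=z(\lambda(x))+[-1,1]v.\tag{4.1}$$
For $|\tau|\le1$ we have
$$z(s)+\tau v=\tfrac12w(s)+\tfrac12\big(2\tau-\lambda(w(s))\big)v\in D.$$
So $P$ is a moving segment. Since $\lambda(z(s))=0$, its fixed points are exactly
$$x_s=z(s)+sv,\qquad-1\le s\le1.$$

**Proposition 4.2.** *If $D$ has a non-extreme jump point, then there are a moving segment $P$ and a lower semicontinuous convex $\varphi:D\to\mathbb R$ such that*
$$\varphi(x)\ge1+\min_{P(x)}\varphi\quad\text{whenever }x\in P(x).$$

**Proof.** Translate the jump point to $0$ and use (4.1). We have
$$p(w(s))\le p(\pi w(s))+|\lambda(w(s))|\max\{p(v),p(-v)\}.$$
So, after shortening the path and multiplying $p$ by a constant, $p(z(s))\ge4$ for all $s>0$. Since $\pi(D)\subseteq T(0)$, the function
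$$\varphi(x)=\max\{-\lambda(x),\ \lambda(x)+p(\pi x)-2\}$$
is finite, lower semicontinuous and convex on $D$. For $|\tau|\le1$,
$$\varphi(z(s)+\tau v)=\begin{cases}-\tau,&s\le0,\\ \tau+p(z(s))-2,&s>0.\end{cases}$$
Hence $\varphi(x_s)-\min_{P(x_s)}\varphi=1+|s|$. □

**Example 4.3.** Let $D=\{x\in\mathbb R^3:x_1^2+x_2^2\le x_2,\ |x_3|\le1\}$. With $s=\max\{x_3,0\}$ and $0/0=0$, put
$$P(x)=\Big\{\Big(\frac s{1+s^2},\frac{s^2}{1+s^2}\Big)\Big\}\times[-1,1],\qquad
\varphi(x)=\max\Big\{-x_3,\ x_3-2+4\,\frac{x_1^2+x_2^2}{x_2}\Big\}.$$
The minimizer of $\varphi$ on $P(x)$ has third coordinate $1$ if $x_3\le0$, and $-1$ if $x_3>0$. So it is never $x$.

It remains to find jump points. A sequence along which a convex function jumps is not enough, because the constraint has to move continuously. The next lemma gives three ways to obtain a whole path.

Call $(\alpha,\beta)\in X^*\times X^*$ a *lexicographic pair* at $a$ if

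- $\beta\ge0$ on $T(a)$, and $\alpha\le0$ on $T(a)\cap\ker\beta$;
- for every $n$ there is $d\in T(a)$ with $\alpha(d)>n\beta(d)$.

**Lemma 4.4.** *In* (i) *and* (ii), *$D$ may also be a compact convex subset of a locally convex space.*

(i) *If $T(a_1)\subsetneq T(a_2)\subsetneq\cdots$ for some points $a_n\in D$, then $D$ has a non-extreme jump point.*

(ii) *Suppose that $0\in D$, that $T(0)$ is a linear subspace, and that $p$ is the gauge of $D\cap(-D)$. If there are $d_n\to0$ with $p(d_n)=1$, then $0$ is a jump point.*

(iii) *Let $(\alpha,\beta)$ be a lexicographic pair at $0\in D$. Then there are a path $w:[0,1]\to D$ with $w(0)=0$ and functionals $\ell_s\in\mathrm{span}\{\alpha,\beta\}$, continuous in $s\in(0,1]$, such that $\ell_s(w(s))=1$ and, for each $d\in T(0)$, $\ell_s(d)\le0$ for all small $s$. Moreover, $0$ is a jump point.*

**Proof.** (i) Choose $\theta_n>0$ with sum $1$ such that $a=\sum\theta_na_n$ converges. In a Banach space take $\sum\theta_n\|a_n\|<\infty$; for compact $D$ any weights will do. The normalized partial sums $b_n\in\mathrm{co}\{a_1,\dots,a_n\}$ converge to $a\in D$.

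For each $n$ we have $a=\theta_na_n+(1-\theta_n)r_n$ with $r_n\in D$. So $T(a_n)\subseteq T(a)$ by (2.2). These inclusions are strict, because the chain is strictly increasing. In particular $a\ne a_1$, and $a$ is not extreme.

Let $b\in[b_n,b_{n+1}]$. By (2.2), the set $\{x\in D:T(x)\subseteq T(a_{n+1})\}$ is convex, so it contains $b$. Therefore $T(a)\not\subseteq T(b)$, that is, $b-a\notin T(b)$. In other words, the segment from $a$ to $b$ cannot be prolonged beyond $b$ in $D$. Thus the gauge of $D-a$ equals $1$ along the polygonal path with $w(1/n)=b_n-a$.

(ii) Here $p$ is a seminorm on $T(0)$, and $p(d_n+d_{n+1})+p(d_n-d_{n+1})\ge2$. Changing signs successively, we obtain $p(d_n+d_{n+1})\ge1$ for all $n$. Then, for $|\tau|\le1$,
$$p\Big(\frac{1+\tau}2d_n+\frac{1-\tau}2d_{n+1}\Big)\ge\max\Big\{|\tau|,\frac12-|\tau|\Big\}\ge\frac14 .$$
Take the polygonal path with $w(1/n)=d_n$.

(iii) By scaling, choose $w_n\in D$ with $w_n\to0$ and $\alpha(w_n)>(n+1)\beta(w_n)$. Let $w$ be the polygonal path with $w(1/n)=w_n$. For $\frac1{n+1}\le s\le\frac1n$ we have $\alpha(w(s))>(n+1)\beta(w(s))\ge0$. So the denominator in
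$$\ell_s=\frac{s\alpha-\beta}{s\alpha(w(s))-\beta(w(s))}$$
is positive. If $d\in T(0)$, then either $\beta(d)>0$, or $\beta(d)=0\ge\alpha(d)$. In both cases $\ell_s(d)\le0$ for small $s$. Hence $p=\sup_s\max\{\ell_s,0\}$ is finite on $T(0)$, and $p(w(s))\ge1$ for $s>0$. □

**Theorem 4.5.** *Let $D$ be a closed convex subset of a Banach space, and let $a\in D$ be a point which is not polyhedral. Then $a$, or some non-extreme point of $D$, is a jump point.*

**Proof.** Let $E$ consist of $a$ and all non-extreme points, and suppose that $E$ contains no jump point. By Lemma 4.4(i), the cones $T(x)$ satisfy the ascending chain condition. So among the non-polyhedral cones $T(x)$ with $x\in E$ there is a maximal one.

Translate the corresponding point to $0$, and write
$$T=T(0),\qquad L=l(T),\qquad M=T-T.$$
For $d\in T\setminus L$, the cone $T_d=T+\mathbb Rd$ strictly contains $T$. By (2.1) it is the cone of feasible directions at a non-extreme point. Hence
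$$T_d\text{ is polyhedral for every }d\in T\setminus L.\tag{4.2}$$
We show that $0$ is a jump point, which is a contradiction.

*Case 1: $T=L$.* Since $T$ is not polyhedral, the subspace $L$ is not closed. Let $p$ be the gauge of $D\cap(-D)$. If $p$ were bounded on the unit ball of $L$, the closed set $D\cap(-D)$ would contain a ball of $\overline L$ about $0$, giving $L=\overline L$. So there are $d_n\to0$ with $p(d_n)=1$, and Lemma 4.4(ii) applies.

*Case 2: $T\ne L$ and $T$ is not closed.* By (4.2), $D$ has a polyhedral point. By Lemmas 2.2 and 2.3, $M$ is closed and $D$ has an interior point $c$ relative to $M$.

Take $e\in\overline T\setminus T$. Then $e+sc\in T$ for all $s>0$. Let $p$ be the gauge of $D$. The function $s\mapsto p(e+sc)$ is finite and convex on $(0,\infty)$, hence continuous there. It tends to $p(e)=\infty$ as $s\downarrow0$, by lower semicontinuity. For small $s>0$ put
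$$w(s)=\frac{e+sc}{p(e+sc)}.$$
This path lies in $D$, tends to $0$, and satisfies $p(w(s))=1$.

*Case 3: $T\ne L$ and $T$ is closed.* By (4.2) and Lemma 2.4, $\dim M/L=\infty$. We claim that for every $d\in T\setminus L$ there is $d'\in T\setminus L$ with
$$T_{d'}\subseteq T_d,\qquad-d\notin T_{d'}.\tag{4.3}$$

Indeed, $l(T_d)$ has finite codimension in $M$, so it contains some $h\notin L+\mathbb Rd$. The set $\{\tau:d+\tau h\in T\}$ is a closed interval with $0$ in its interior. It is not all of $\mathbb R$, since otherwise closedness of $T$ would give $\pm h\in T$. Let $\tau_0\ne0$ be an endpoint and put $d'=d+\tau_0h$. Then $d'\in T\setminus L$, and $d'\in l(T_d)$ gives $T_{d'}\subseteq T_d$. If $-d\in T_{d'}$, then $\tau_0h=d'-d\in T_{d'}$, so the interval would extend beyond $\tau_0$. This proves (4.3).

Iterating, we obtain $d_1,d_2,\ldots\in T\setminus L$ with $T_{d_{n+1}}\subseteq T_{d_n}$ and $-d_n\notin T_{d_{n+1}}$. These cones are closed by (4.2). So there are $\beta_n\in X^*$ with
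$$\|\beta_n\|=2^{-n},\qquad\beta_n\ge0\text{ on }T_{d_{n+1}},\qquad\beta_n(d_n)>0.$$
In particular $\beta_n\ge0$ on $T$. For $m>n$ we have $\pm d_m\in T_{d_{n+1}}$, so $\beta_n(d_m)=0$.

Put $\beta=\sum\beta_n$ and $\alpha=\sum n\beta_n$. Then $\beta\ge0$ on $T$, $\alpha=0$ on $T\cap\ker\beta$, and $\alpha(d_n)\ge n\beta(d_n)>0$. Thus $(\alpha,\beta)$ is a lexicographic pair, and Lemma 4.4(iii) applies. □

**Proof of (c)⇒(a) in Theorem 1.1.** If (a) fails, Theorem 4.5 gives a non-extreme jump point. Then (c) fails by Proposition 4.2. □

The next result covers the domains considered in [8].

**Corollary 4.6.** *Let $D$ be a nonempty compact convex subset of a locally convex space. The following are equivalent.*

(i) *(QEP) is solvable for every continuous $P$ with nonempty closed convex values and every $f$ which vanishes on the diagonal, is upper semicontinuous in $x$, and is lower semicontinuous and convex in $t$.*

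(ii) *$D$ has finite dimension and is polyhedral at each non-extreme point.*

**Proof.** In finite dimension this follows from Theorem 1.1. Let $\dim D=\infty$. By Proposition 4.2, it suffices to find a non-extreme jump point.

By Lemma 4.4(i), we may assume that some cone $T(a)$ is maximal, and that $a=0$. By (2.1), $T(0)$ is a linear subspace. So $0$ is not extreme, and the compact set $B=D\cap(-D)$ has infinite dimension.

Give $X^*$ the seminorm $\ell\mapsto\max_B\ell$, factor out its kernel, and complete. By the bipolar theorem, $B$ is the dual unit ball of the resulting Banach space, and its topology is the weak\* topology. Theorem 2.7 now supplies the sequence needed in Lemma 4.4(ii). □

**Corollary 4.7.** *On a closed convex subset $D$ of a Banach space, all finite lower semicontinuous convex functions are continuous if and only if $D$ is polyhedral at every point.*

**Proof.** Use Lemma 2.3 and Theorem 4.5. At a jump point $a$, the function $p(\cdot-a)$ is discontinuous on $D$. □

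## 5 Problems with affine or quasiconvex data

In finite dimension, continuity in the second variable does not enlarge the class of domains.

**Theorem 5.1.** *Suppose that $D$ has a lexicographic pair at a non-extreme point. This is the case whenever $\dim D<\infty$ and condition* (a) *of Theorem 1.1 fails. Then there is a moving segment $P$ such that (QEP) has no solution for*

(i) *some bifunction $h(x,t)=\langle S(x),t-x\rangle$, with $S:D\to X^*$, which is weakly upper semicontinuous in $x$;*

(ii) *some separately weakly continuous bifunction $f$ which is convex in $t$ and vanishes on the diagonal.*

**Proof.** We first produce the pair in finite dimension. This step is a form of results of Mirkil [13] and Klee [11]. Let $T=T(a)$ be non-polyhedral, and work in its linear span.

Suppose that $\overline T$ is polyhedral. Then it has a face $\Phi$ in which $T\cap\Phi$ is not dense. Otherwise $T$ would contain the relative interior of every face, so $T=\overline T$. Let $\beta\ge0$ expose $\Phi$. Choose $\alpha$ with $\alpha\le0$ on $T\cap\Phi$ and $\alpha(e)>0$ for some $e\in\Phi$. Points of $T$ tending to $e$ show that $(\alpha,\beta)$ is a lexicographic pair.

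Suppose that $\overline T$ is not polyhedral. Then neither is the dual cone $T^*=\{\beta:\beta\ge0\text{ on }T\}$. Among the non-polyhedral cones $R=T^*+\mathbb R\beta$ with $\beta\in T^*$, take one with $\dim l(R)$ largest. For $\beta'\in T^*$ we have $R+\mathbb R\beta'=T^*+\mathbb R(\beta+\beta')$. So $R+\mathbb R\gamma$ is polyhedral for all $\gamma\in R\setminus l(R)$, and Lemma 2.4 shows that $R$ is not closed. Take $-\alpha\in\overline R\setminus R$. Then $\alpha\le0$ on $T\cap\ker\beta$, and $n\beta-\alpha\notin T^*$ for every $n$. Again we have a pair.

Now let $(\alpha,\beta)$ be a pair at the non-extreme point $0$. Take $w,\ell_s$ from Lemma 4.4(iii), reparametrize both if necessary, and define $P$ by (4.1). Since $\pm v\in T(0)$, we have $\alpha(v)=\beta(v)=0$. Thus $\ell_s(v)=0$ and $\ell_s(x_s)=\frac12$.

(i) If $\lambda(x)\le0$, put $S(x)=-\lambda$. If $\lambda(x)>0$, put $s=\min\{\lambda(x),1\}$ and
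$$\theta(x)=\min\{1,\max\{0,4\ell_s(x)-1\}\},\qquad S(x)=-\lambda+\theta(x)\big(2\lambda+s^{-1}\ell_s\big).$$
Fix $t\in D$. The function $h(\cdot,t)$ is weakly continuous where $\lambda\ne0$. If $\lambda(x)=s>0$ is small and $\theta(x)>0$, then
$$2\lambda(t-x)+s^{-1}\ell_s(t-x)\le2\lambda(t)-\frac1{4s}\le0 .$$
Therefore
$$h(x,t)\le-\lambda(t-x)\quad\text{whenever }|\lambda(x)|\text{ is small},\tag{5.1}$$
with equality if $\lambda(x)=0$. So $h(\cdot,t)$ is weakly upper semicontinuous.

For $s\le0$ we have $v\in P(x_s)$ and $h(x_s,v)=s-1<0$. For $s>0$ we have $x_s-\frac s2v\in P(x_s)$ and $h(x_s,x_s-\frac s2v)=-\frac s2<0$. Hence there is no solution.

(ii) Put
$$f(x,t)=\max\big\{h(x,t),\ -\lambda(t-x)-\max\{\lambda(x),0\}\big\}.$$
It is convex in $t$ and vanishes on the diagonal. By (5.1) it is separately weakly continuous. It agrees with $h$ at the pairs of points just used. □

**Example 5.2.** Let $D=\{x\in L^2(0,1):0\le x\le1\}$ and $a=\frac12\mathbf 1_{(1/2,1)}$. The functionals
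$$\alpha(d)=\int_0^{1/2}d(r)\,dr,\qquad\beta(d)=\int_0^{1/2}r\,d(r)\,dr$$
form a lexicographic pair at $a$, as the directions $d=\mathbf 1_{(0,\varepsilon)}$ show. So Theorem 5.1 applies to this order interval.

We do not characterize the infinite-dimensional domains for the two narrower classes of data in Theorem 5.1.

For the hypotheses of [8], which require neither convexity nor regularity, the answer is as follows.

**Theorem 5.3.** *Let $D$ be a nonempty compact convex subset of a locally convex space.*

(i) *If $\dim D\ge2$, there are a moving segment $P$ and a lower semicontinuous quasiconvex $\varphi:D\to\mathbb R$ such that no $x\in P(x)$ minimizes $\varphi$ on $P(x)$.*

(ii) *Let $\dim D\le1$. Suppose that $W=\{x:x\in P_1(x)\}$ is closed, $P_2$ is lower semicontinuous, and $\Omega$ has open lower sections. If $\emptyset\ne\mathrm{co}\,P_2(x)\subseteq P_1(x)$ and $x\notin\mathrm{co}\,\Omega(x)$ for all $x$, then the corresponding problem $(A_\xi)$ or $(B_\xi)$ has a solution.*

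**Proof.** (i) Translate a non-extreme point to $0$. Use (4.1) with $w(s)=sb$, where $b\in D\setminus\mathbb Rv$ and $|\lambda(b)|\le2$. Choose $\beta\in X^*$ with $\beta(v)=0$ and $\beta(b)=1$, and a number $R>\max_D|\lambda|$. Put
$$\varphi(x)=\begin{cases}-\lambda(x),&\beta(x)\le0,\\[2pt] R+\dfrac{\beta(x)}{R-\lambda(x)},&\beta(x)>0.\end{cases}$$
The set $\{\varphi\le c\}$ equals $\{\beta\le0,\ -\lambda\le c\}$ if $c\le R$, and $\{\beta\le(c-R)(R-\lambda)\}$ if $c>R$. These sets are closed and convex.

The function $\tau\mapsto\varphi(z(s)+\tau v)$ is strictly decreasing for $s\le0$ and strictly increasing for $s>0$. So its minimum on $[-1,1]$ is never attained at $\tau=s$.

(ii) Suppose that there is no solution. Put $G(x)=P_2(x)\cap\Omega(x)$ on $W$, and $G(x)=P_2(x)$ elsewhere. Then $G(x)\ne\emptyset$ and $x\notin\mathrm{co}\,G(x)$. So $D$ is a nondegenerate interval, and it splits into the sets $D_+$ and $D_-$ where $G(x)$ lies to the right, respectively to the left, of $x$. Each of them contains an endpoint.

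Let $a\in D_+$ and $t\in G(a)$, and let $x$ be close to $a$. Then $P_2(x)$ has a point to the right of $x$, so $x\in D_+$ if $x\notin W$. Since $W$ is closed, the case $x\in W$ arises only if $a\in W$. In that case $t\in\Omega(x)$ and $t>x$, so again $x\in D_+$.

Thus $D_+$ is open, and likewise $D_-$. This contradicts connectedness. □

**Remark 5.4.** With $Y=\mathbb R$, $C=\mathbb R_+$, $P_1=P_2=P$ and $F(y,t,x)=\{\varphi(t)\}$, part (i) contradicts Theorem 3.4, Corollary 3.8 and Theorem 3.12 of [8] on every domain of dimension at least two. The proof there assumes that certain sets $A_U$ of approximate solutions decrease with the neighborhood $U$. But one of the two conditions defining $A_U$ becomes weaker as $U$ shrinks.

## 6 Pareto quasi-equilibrium, quasivariational inclusion and quasi-optimization problems

We now take $K$ to be a single point and $P_1=P_2=P$, and write $F(t,x)$. Each of the following problems asks for $\bar x\in P(\bar x)$ satisfying the stated relation for all $t\in P(\bar x)$.

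(UPQEP) $\quad F(t,\bar x)\not\subseteq-C\setminus\{0\}$.

(LPQEP) $\quad F(t,\bar x)\cap(-C\setminus\{0\})=\emptyset$.

(UPQVIP) $\quad F(t,\bar x)\not\subseteq F(\bar x,\bar x)-C\setminus\{0\}$.

(LPQVIP) $\quad F(\bar x,\bar x)\not\subseteq F(t,\bar x)+C\setminus\{0\}$.

The Pareto quasi-optimization problem asks for $\bar x\in P(\bar x)$ such that $F(\bar x,\bar x)$ contains a Pareto minimal point of $F(P(\bar x),\bar x)$.

A mapping $H:D\to2^Y$ is *upper*, respectively *lower*, *$C$-continuous* if for each $a\in D$ and each neighborhood $V$ of $0$ in $Y$, all $x$ near $a$ satisfy
$$H(x)\subseteq H(a)+V+C,\qquad\text{respectively}\qquad H(a)\subseteq H(x)+V-C.$$
It is *upper*, respectively *lower*, *$C$-convex* if for $u=\theta t+(1-\theta)t'$ with $0\le\theta\le1$,
$$\theta H(t)+(1-\theta)H(t')\subseteq H(u)+C,\qquad\text{respectively}\qquad H(u)\subseteq\theta H(t)+(1-\theta)H(t')-C.$$

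We say that $F$, with nonempty compact values, is of *type U* if

- each $F(\cdot,x)$ is lower $C$-convex and lower $C$-continuous;
- for the weak topology on $D$, each $F(t,\cdot)$ is upper $(-C)$-continuous and $x\mapsto F(x,x)$ is lower $C$-continuous.

*Type L* is defined by exchanging "upper" and "lower".

**Corollary 6.1.** *Let $D$ be a nonempty closed convex subset of a Banach space, and fix a pointed cone $C\ne\{0\}$ with $C'^+\ne\emptyset$. Each of the following statements, quantified over all admissible $P$, holds if and only if $D$ is polyhedral at every non-extreme point.*

1. *(UPQVIP) is solvable for all $F$ of type U.*
2. *(UPQEP) is solvable for all $F$ of type U with $F(x,x)\cap C\ne\emptyset$ on $D$.*
3. *(LPQVIP) is solvable for all $F$ of type L.*
4. *(LPQEP) is solvable for all $F$ of type L with $F(x,x)\subseteq C$ on $D$.*
5. *The Pareto quasi-optimization problem is solvable for all $F$ of type L.*

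**Proof.** Suppose that $D$ satisfies the condition, and take $\xi\in C'^+$. Let $\sigma(t,x)$ be the maximum of $\xi$ on $F(t,x)$ for type U, and the minimum for type L. By the definitions, $f(x,t)=\sigma(t,x)-\sigma(x,x)$ is weakly upper semicontinuous in $x$, and lower semicontinuous and convex in $t$. Theorem 1.1 gives $\bar x\in P(\bar x)$ with $\sigma(\bar x,\bar x)\le\sigma(t,\bar x)$ for all $t\in P(\bar x)$.

We conclude by the scalarization argument of [8]. In cases 1 and 3, a violation at $t$ would give $\sigma(t,\bar x)<\sigma(\bar x,\bar x)$. In cases 2 and 4 it would give $\sigma(t,\bar x)<0\le\sigma(\bar x,\bar x)$. In case 5, a minimizer of $\xi$ on $F(\bar x,\bar x)$ minimizes $\xi$ on $F(P(\bar x),\bar x)$, so it is Pareto minimal there.

Conversely, suppose that the condition fails. Take $P$ and $\varphi$ from Theorem 4.5 and Proposition 4.2, and take $c\in C\setminus\{0\}$. The mapping
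$$F(t,x)=\{(\varphi(t)-\varphi(x))c\}$$
is of both types, and $F(x,x)=\{0\}$. For every $x\in P(x)$ there is $t\in P(x)$ with $F(t,x)\subseteq-C\setminus\{0\}$. So none of the five problems has a solution. □
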